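# When Do Embeddings Remove Homophily Bias from Estimates of Peer Influence?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study adjustment for node embeddings as a way to separate peer contagion from latent homophily. The usual justification is that a good embedding converges to the confounding traits. We show that convergence is the wrong criterion. Consider a nonparametric latent position model with $n$ nodes and degrees of order $d$, where $\log n\ll d\ll n$. Matching on an arbitrary function of the network is consistent under all smooth confounding if and only if it is statistically *efficient*: matched nodes must have nearly the same maximum likelihood positions. Regression on an asymptotically linear embedding obeys the same criterion, and we compute its bias. In particular, spectral and cross-entropy embeddings can recover the traits at the optimal rate and still leave a bias that never vanishes. We then show how to use an inefficient embedding correctly, by adjusting at both ends of held-out edges. With any rate-optimal embedding, this gives valid confidence intervals when $d\gg n^{1/3}$. When $d\ll n^{1/3}$, under mild conditions, both this estimator and matching have worst-case errors that exceed their standard errors, however good the embedding is.

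## 1 Introduction

We ask which node embeddings can be used to tell peer influence apart from homophily.

**Example.** A health agency observes a friendship network, records who was vaccinated in the spring, $T_i$, and measures willingness to be vaccinated in the fall, $Y_i$. People with many vaccinated friends turn out to be more willing. Unrecorded traits $C_i$, such as trust in medicine, shape friendships as well as attitudes. The agency therefore trains an embedding $\hat\lambda_i$ on the network and compares people whose embeddings agree. Suppose the embedding recovers the traits with vanishing error. Can the remaining association be read as contagion?

Without adjustment, contagion and homophily are confounded [ST11]. Shalizi and McFowland [SM16] gave consistency results for adjustment by estimated positions in two parametric network models. Cristali and Veitch [CV22] proposed a general-purpose embedding in place of the parametric model, and gave conditions under which an ideal embedding, a function of $C_i$, identifies the effect. They argued informally that a learned embedding converging to an ideal one should also work, and they left asymptotic normality open.

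The difficulty is that the embedding's error must be compared with the variation that identifies the effect. If a node has about $d$ neighbors, its traits determine its exposure to treatment up to a fluctuation of order $d^{-1/2}$. After adjustment, this fluctuation is all there is to learn from. The error of a good embedding is also of order $d^{-1/2}$, and it comes from the same edges. If the embedding wastes some of the information that these edges carry about $C_i$, the exposure can pick up that information and predict the outcome in the absence of contagion.

The paper develops this observation in three steps:

1. Characterize valid adjustment. For matching, we give a necessary and sufficient condition that makes no assumption about how the embedding is computed from the network. For regression, we find the limiting bias and show that it is nonzero for two standard embeddings.

2. Find the limits of embedding quality. Even efficient matching leaves an error of order at least $1/d$, which dominates the sampling error when $d\ll n^{1/3}$.

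3. Give an estimator that needs only an accurate embedding, and prove that it is asymptotically normal above this threshold.

## 2 Setup

We observe an undirected network $G$ with adjacency matrix $A$ and degrees $D_i$, where $A_{ii}=0$, along with treatments $T_i$ and outcomes $Y_i$. The data follow a special case of the structural model of [CV22]:

$$
\begin{aligned}
C_i&\sim\pi;\\
A_{ij}&\sim \mathrm{Bern}(\rho\, W(C_i,C_j)),\quad i<j;\\
T_i&\sim \mathrm{Bern}(e(C_i));\\
Y_i&=\beta V_i+b(C_i)+\varepsilon_i .
\end{aligned}\tag{2.1}
$$

All draws use independent noise. The $\varepsilon_i$ are i.i.d. with mean zero and variance $\sigma_\varepsilon^2\in(0,\infty)$. Put $d=n\rho$ and $h=\log W$. "Smooth" means infinitely differentiable, and $\nabla_1,\nabla_2$ act on the two arguments of a kernel. We assume:

- **(A1)** The traits lie in a closed cube $\mathcal C\subset\mathbb R^r$, on which $\pi$ has a smooth positive density.
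- **(A2)** $W$ is smooth, symmetric and positive, and $\int (W(x,y)-W(x',y))^2d\pi(y)\ge c|x-x'|^2$ for some $c>0$.
- **(A3)** $d/\log n\to\infty$ and $d/n\to0$.

Assumption (A2) says that different traits produce different linking behavior, which is the favorable case for embedding methods. A *confounding pair* is a pair $(b,e)$ of smooth functions with $0<e<1$. None of $\pi,W,b,e$ is known, and none changes with $n$.

The exposure $V_i$ is either the scaled *count* $d^{-1}\sum_jA_{ij}T_j$ or the *average* $D_i^{-1}\sum_jA_{ij}T_j$, with $0/0=0$. The contrast studied in [CV22], between treating everyone and treating no one, is $\beta\sum_iD_i/(nd)$ for the count. It is $\beta$ for the average if no node is isolated. Our target is therefore $\beta$.

We will need the typical exposure $\mu(x)$ of a node with traits $x$, and the first-order contribution $z(x,t)$ of a neighbor with treatment $t$. With $\bar W(x)=\int W(x,y)d\pi(y)$, these are

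$$
\begin{aligned}
\text{count:}\quad&\mu(x)=\textstyle\int W(x,y)e(y)d\pi(y),&& z(x,t)=t;\\
\text{average:}\quad&\mu(x)=\textstyle\int W(x,y)e(y)d\pi(y)/\bar W(x),&& z(x,t)=(t-\mu(x))/\bar W(x).
\end{aligned}
$$

## 3 Formalizing efficient adjustment

Nonparametric adjustment compares nodes that an embedding regards as similar. To cover every embedding at once, we record only which nodes are compared.

**Definition 1.** *A* matching scheme *is a symmetric array of weights $w_{ik}\ge0$, computed from $G$ and an independent random seed, such that $w_{ii}=0$, $\sum_kw_{ik}\le1$ for every $i$, and $\sum_{i,k}w_{ik}\ge c_wn$ for a constant $c_w>0$. Its estimator is*

$$\hat\beta_w=\frac{\sum_{i,k}w_{ik}(V_i-V_k)(Y_i-Y_k)}{\sum_{i,k}w_{ik}(V_i-V_k)^2}.$$

This includes pair matching and kernel-weighted pairwise differencing. It also includes regression with a fixed effect for each cluster or cell of embedding space: take $w_{ik}=1/|S|$ within a cell $S$. The embedding may have any dimension, and the algorithm may even know $W$ and $\pi$.

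Our benchmark is the estimate of $C_i$ made by an oracle who knows $W$, $\rho$ and all the other traits:

$$\tilde C_i\in\operatorname*{argmax}_{x\in\mathcal C}L_i(x),\qquad L_i(x)=\sum_{j\ne i}\Big[A_{ij}\log(\rho W(x,C_j))+(1-A_{ij})\log(1-\rho W(x,C_j))\Big].$$

Its error has asymptotic covariance $I(C_i)^{-1}/d$, the Cramér–Rao bound, where

$$I(x)=\int \nabla_1h(x,y)\nabla_1h(x,y)^\top W(x,y)\,d\pi(y).$$

**Definition 2.** *A matching scheme is* efficient *if*

$$\Delta:=\frac{d}{2n}\sum_{i,k}w_{ik}|\tilde C_i-\tilde C_k|^2\to0\quad\text{in probability}.$$

In words, the oracle positions of matched nodes must agree to within a vanishing fraction of a standard error. Tight matching on an embedding with error $O_P(d^{-1/2})$ guarantees only $\Delta=O_P(1)$.

## 4 Necessary and sufficient conditions for valid adjustment

With this benchmark in place, we can state the main result.

**Theorem 1** (Valid matching is efficient matching). *Consider the count exposure and any matching scheme $w$. The following are equivalent:*

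(i) *$\hat\beta_w\to\beta$ in probability for every confounding pair;*

(ii) *$w$ is efficient.*

*Moreover, for every pair there is a constant $K$ such that $|\hat\beta_w-\beta|\le K\sqrt\Delta+o_P(1)$.*

*Proof.* The full argument is in Appendix B. The bias is governed by a form that is linear in the kernel $b(x)e(y)$. Since $w$ is a function of $G$, integration by parts under the law of $C$ given $G$ lets us replace $b(C_i)$ by $b(\tilde C_i)$ in this form. This gives sufficiency. For necessity, we evaluate the form at the kernel $h(x,y)$. It becomes a sum of log-likelihood differences, which is bounded below by a multiple of $\Delta$. Finally, $h$ is proportional to an average of products $b(x)e(y)$, so one such product must produce bias. □

Matching on the true traits would of course remove the confounding. The theorem says that a scheme which sees only the network must instead reproduce the oracle estimates, including their errors.

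**Remark.** Theorem 1 and Theorem 4 below also hold for the average exposure if matched nodes have equal degrees. With probability tending to one, the estimation error is then within constant factors of the error for the count with weights proportional to $w_{ik}/D_i$.

### 4.1 Regression on an embedding

For regression we can compute the bias exactly. Call an embedding *asymptotically linear* with continuous influence function $\phi$ if

$$\hat\lambda_i=C_i+\omega_n(C_i)+\frac1d\sum_{j\ne i}\big(A_{ij}-\rho W(C_i,C_j)\big)\phi(C_i,C_j)+\mathrm{rem}_i,\tag{4.1}$$

where $\sum_i|\mathrm{rem}_i|^2=o_P(n/d)$ and $\int\phi(x,y)\nabla_1W(x,y)^\top d\pi(y)=\mathrm{Id}$. The random map $\omega_n$ allows a small global distortion, with $\|\omega_n\|_{C^1}=O_P(d^{-1/2})$. Let $\Sigma(x)=\int\phi\phi^\top W\,d\pi(y)$. The oracle has influence function $\phi^*=I^{-1}\nabla_1h$.

**Theorem 2** (Bias of regression adjustment). *Let $\hat\lambda\in\mathcal C^n$ be asymptotically linear. Regress $Y_i$ on $V_i$ and on all polynomials in $\hat\lambda_i$ of degree at most $m=\lfloor d^\alpha\rfloor$, where $0<\alpha<1/(3r+4)$. For either exposure, the coefficient $\hat\beta$ of $V_i$ satisfies*

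$$\hat\beta-\beta\ \to\ \frac{\mathbb E\big[W\,\nabla b(C_1)^\top\big(\Sigma(C_1)\nabla_1h-\phi\big)\,z(C_1,T_2)\big]}{\mathbb E\big[W\,\big(z(C_1,T_2)-\nabla\mu(C_1)^\top\phi\big)^2\big]}\tag{4.2}$$

*in probability, where $W,\nabla_1h,\phi$ are evaluated at $(C_1,C_2)$. The limit is zero if $\phi=\phi^*$. For the count, it is zero for all confounding pairs only if $\phi=\phi^*$.*

*If $b$ and $\mu$ are affine and $\omega_n=0$, then (4.2) also holds with $m=1$, and $\hat\lambda_i$ need not lie in $\mathcal C$.*

See Appendix C for the proof. The limit does not involve $d$, so a denser network does not reduce it.

We apply the theorem to two embeddings. The first is the adjacency spectral embedding. The second minimizes the cross-entropy loss

$$-\sum_{i\ne j}\Big[A_{ij}\log\sigma(\lambda_i\lambda_j)+\rho(1-A_{ij})\log\sigma(-\lambda_i\lambda_j)\Big],\tag{4.3}$$

where $\sigma$ is the sigmoid. This is the network reconstruction term of the objective in [CV22], for a sampler that draws edges and non-edges in a bounded ratio. We choose the ratio so that the loss is correctly calibrated in the model below.

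**Corollary 3** (Accurate embeddings can fail). *Let $\mathcal C\subset(0,\infty)^r$.*

(i) *Let $W(x,y)=x^\top y$, $b(x)=\gamma^\top x$ with $\gamma\ne0$, and $d\gg\log^4n$. For the count exposure and some $e$, linear regression on $V$ and the $r$-dimensional spectral embedding is inconsistent.*

(ii) *Let $r=1$, $W(x,y)=\exp(xy)$ and $d=o(n^{2/3})$, and let $\hat\lambda$ minimize (4.3) over $\mathcal C^n$. Then $n^{-1}\sum_i(\hat\lambda_i-C_i)^2=O_P(1/d)$. Nevertheless, for either exposure, the estimator of Theorem 2 is inconsistent for every pair $(b,e)$ outside the zero set of a nonzero bilinear form.*

(iii) *In the setting of (ii), sorting the nodes by $\sum_jA_{ij}\hat\lambda_j$ and matching consecutive nodes is efficient.*

The proof is in Appendix D. These examples do not contradict the identification theorem of [CV22], which concerns an exact function of $C_i$. What fails is the passage from that ideal embedding to a learned one.

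### 4.2 A limit on what any embedding can achieve

Efficiency gives consistency, but inference needs the bias to be smaller than the sampling error, which is $O_P(\sqrt{d/n})$. The next result shows that this can be impossible.

**Theorem 4** (A floor on the error of matching). *Consider the count exposure and any matching scheme, with $d=o(n^{1/3})$. Assume:*

(i) *for every $x$ there is a $y$ with $\nabla_1\nabla_2h(x,y)\ne0$;*

(ii) *$n^{-1}\sum_{i,k}w_{ik}A_{ik}\to0$ in probability.*

*Then some confounding pair satisfies $\limsup_n\mathbb P(|\hat\beta_w-\beta|\ge c/d)\ge1/288$, where $c>0$ depends only on $W$, $\pi$ and $c_w$.*

See Appendix E for the proof. Condition (ii) says that matched nodes are rarely neighbors. Condition (i) is automatic when $r\ge2$, because $I(x)$ has full rank. When $r=1$, it excludes kernels such as $W(x,y)=u(x)u(y)$, for which degrees are asymptotically sufficient.

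## 5 Estimation of peer influence with an inefficient embedding

Matching and regression adjust only for the traits of the node that receives influence. We now also adjust for the traits of the node that exerts it. The procedure has three steps.

**Step 1.** Hold out each pair of nodes independently with probability $1/2$. Let $\Omega_{ij}$ indicate the held-out pairs, with $\Omega_{ii}=0$, and let $A'_{ij}=\Omega_{ij}A_{ij}$. Train any embedding on the remaining network $A-A'$.

**Step 2.** Form at most $k_n=o(n)$ features of the embedding. Let $H$ be the orthogonal projection of $\mathbb R^n$ onto their span, and let $M=\mathrm{Id}-H$.

**Step 3.** Put $Z=MA'MT$ and report

$$\hat\beta_{\rm edge}=\frac{Z^\top Y}{Z^\top V},\qquad \hat s=\frac{\|M(Y-\hat\beta_{\rm edge}V)\|\,\|Z\|}{\sqrt n\,|Z^\top V|}.$$

The numerator $Z^\top Y$ sums, over held-out edges, the treatment residual at one end times the outcome residual at the other.

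### 5.1 Validity of the estimator

Fix an integer $s\ge1$, and measure the quality of the features by

$$\delta=\sup_{\|f\|_{C^s}\le1}n^{-1/2}\big\|M\,(f(C_i))_{i\le n}\big\|.$$

For example, suppose the embedding lies in a fixed cube of $\mathbb R^p$. Suppose also that some unknown map with bounded $C^p$ norm sends $\hat\lambda_i$ to $C_i$ with root mean squared error $\eta_n$. Taking $s=p$ and polynomial features of degree $\lfloor n^{1/(2p)}\rfloor$ gives $\delta=O(\eta_n+n^{-1/2})$, by Jackson's approximation theorem.

**Theorem 5** (Inference from an accurate embedding). *Consider either exposure, and suppose $\delta=o_P(d^{-1/4})$.*

(i) *For every confounding pair, $\hat\beta_{\rm edge}-\beta=O_P(d\delta^4+\sqrt{d/n})=o_P(1)$.*

(ii) *If $\delta=o_P((nd)^{-1/8})$, then for every pair $(\hat\beta_{\rm edge}-\beta)/\hat s\to\mathcal N(0,1)$ in distribution, and $\hat s$ is of order $\sqrt{d/n}$.*

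(iii) *If $d=o(n^{1/3})$ and $\nabla_1\nabla_2W\not\equiv0$, then some pair satisfies $\limsup_n\mathbb P(|\hat\beta_{\rm edge}-\beta|\ge c/d)\ge1/144$, for a constant $c>0$.*

The proof is in Appendix F. Consistency now requires neither efficiency nor the optimal rate. If $\delta=O_P(d^{-1/2})$, the intervals $\hat\beta_{\rm edge}\pm1.96\,\hat s$ are asymptotically valid whenever $d\gg n^{1/3}$. This covers the embeddings of Corollary 3, in the degree ranges stated there. Part (iii) shows that no better embedding can lower the exponent $1/3$ for this estimator.

## 6 Related work

**Adjustment for latent positions.** Veitch et al. [VWB19] use embeddings to adjust the effect of a node's own treatment, and [CV22] carry the idea over to contagion. Davison and Austern [DA21] study the limits of embeddings learned by subsampling. The positive results of [SM16] use exactly recovered communities or maximum likelihood positions, and Theorem 1 indicates why the latter choice matters. Those authors note that an exactly sufficient estimate would remove the bias, and suspect that estimated positions generally lack this property. Theorem 4 gives a quantitative form of that suspicion.

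Spectral embeddings are used for peer effects in low-rank models by Nath et al. [NWP22], Chang and Paul [CP24], and Hayes and Levin [HL26]. Auerbach [Aue22] gives a nonparametric matching estimator for regressors that keep nonvanishing variation given the latent traits. Exposure does not keep such variation. The resulting collinearity is studied in [HL24] and assumed away in [HL26], and it is the regime we treat. To our knowledge, earlier work gives no necessary and sufficient condition on the embedding.

**Sources of the ideas used here.** That an efficient estimator is uncorrelated with unbiased estimators of zero is classical, and underlies Hausman's test [Hau78]. Arkhangelsky and Imbens [AI24] remove group-level confounding by conditioning on sufficient statistics. These are antecedents of the sufficiency half of Theorem 1. Xie and Xu [XX23] showed that spectral embeddings are inefficient as estimates of position.

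The estimator of Section 5 builds on double residualization [Rob88; Che+18], recentered exposures [BH23] and edge holdout [LLZ20]. Its closest relative is the balancing estimator of Li and Wager [LW22], which attains the rate $\sqrt{d/n}$ in randomized experiments on low-rank networks. Our proofs use the integration by parts behind the van Trees inequality [GL95], and a swap in the spirit of Stein's exchangeable pairs [Ste86].

## 7 Discussion

We have studied when a learned embedding can stand in for the traits that drive homophily. The results are:

1. a characterization of valid adjustment by efficiency (Theorems 1 and 2), which two standard embeddings fail (Corollary 3);
2. an error floor that no embedding can remove (Theorem 4);
3. an asymptotically normal estimator for any sufficiently accurate embedding, with a sharp degree exponent (Theorem 5).

Several limitations remain. Our embeddings see only the network, whereas [CV22] also train on outcomes. The outcome is linear in the exposure, and edges are conditionally independent given smooth, finite-dimensional traits. Theorem 5 assumes an accurate embedding and does not construct one for every kernel. Finally, the exponent $1/3$ concerns the estimators studied here. It is not a minimax bound, and higher-order bias corrections may go below it.

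## References

- [AI24] D. Arkhangelsky and G. Imbens. Fixed effects and the generalized Mundlak estimator. *Rev. Econ. Stud.*, 2024.
- [Aue22] E. Auerbach. Identification and estimation of a partially linear regression model using network data. *Econometrica*, 2022.
- [BH23] K. Borusyak and P. Hull. Nonrandom exposure to exogenous shocks. *Econometrica*, 2023.
- [BLM13] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.
- [Che+18] V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econom. J.*, 2018.
- [CP24] J. H. Chang and S. Paul. Embedding network autoregression for time series analysis and causal peer effect inference. arXiv:2406.05944.
- [CV22] I. Cristali and V. Veitch. Using embeddings for causal estimation of peer influence in social networks. arXiv:2205.08033.
- [DA21] A. Davison and M. Austern. Asymptotics of network embeddings learned via subsampling. arXiv:2107.02363.
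- [GL95] R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- [Hau78] J. Hausman. Specification tests in econometrics. *Econometrica*, 1978.
- [HL24] A. Hayes and K. Levin. Minimax rates for the linear-in-means model reveal an identifiability-estimability gap. arXiv:2410.10772.
- [HL26] A. Hayes and K. Levin. Estimating peer effects in noisy, low-rank networks via network smoothing. arXiv:2605.03204.
- [LLZ20] T. Li, E. Levina and J. Zhu. Network cross-validation by edge sampling. *Biometrika*, 2020.
- [LR15] J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.*, 2015.
- [LW22] S. Li and S. Wager. Random graph asymptotics for treatment effect estimation under network interference. *Ann. Statist.*, 2022.
- [NWP22] S. Nath, K. Warren and S. Paul. Identifying peer influence in therapeutic communities adjusting for latent homophily. arXiv:2203.14223.
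- [ODo14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.
- [Rob88] P. Robinson. Root-N-consistent semiparametric regression. *Econometrica*, 1988.
- [SM16] C. Shalizi and E. McFowland III. Estimating causal peer influence in homophilous social networks by inferring latent locations. arXiv:1607.06565.
- [ST11] C. Shalizi and A. Thomas. Homophily and contagion are generically confounded in observational social network studies. *Sociol. Methods Res.*, 2011.
- [Ste86] C. Stein. *Approximate Computation of Expectations*. IMS, 1986.
- [TP18] M. Tang and C. Priebe. Limit theorems for eigenvectors of the normalized Laplacian for random graphs. *Ann. Statist.*, 2018.
- [VWB19] V. Veitch, Y. Wang and D. Blei. Using embeddings to correct for unobserved confounding in networks. arXiv:1902.04114.
- [XX23] F. Xie and Y. Xu. Efficient estimation for random dot product graphs via a one-step procedure. *J. Amer. Statist. Assoc.*, 2023.

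# A Preliminary lemmas

The positive constants $c,K$ do not depend on $n$ and may change from line to line. "W.h.p." means with probability tending to one. We identify a function $f$ on $\mathcal C$ with the vector $(f(C_i))_i$. The norm $\|\cdot\|$ is Euclidean for vectors and lists of $n$ points, and is the operator norm for $n\times n$ matrices. An $o_P$ term in a vector identity refers to its norm. Conditioning on $G$ includes conditioning on the seed and on $\Omega$. Put

$$P_{ij}=\rho W(C_i,C_j),\quad N=A-P,\quad N_i[f]=\sum_{j\ne i}N_{ij}f_{ij},\quad \xi=T-e,\quad h_n=\log\frac{W}{1-\rho W}.$$

A smooth kernel extends to a smooth periodic function on a larger cube. Its Fourier series gives

$$f(x,y)=\sum_a\theta_au_a(x)v_a(y),\tag{A.1}$$

where $u_a,v_a$ are signed sines and cosines, and $\theta_a\ge0$ decays faster than every power of the frequency. For $f=(h_n-h)/\rho$, the decay is uniform in $n$. By (A.1), entrywise multiplication by $(f(C_i,C_j))_{ij}$ increases operator norms by at most a constant factor.

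**Lemma 6** (Concentration).

(a) *$\|N\|\le K\sqrt d$ w.h.p.*

(b) *Let $f$ be continuous on $\Theta\times\mathcal C$, with $\Theta$ a compact metric space, and fix $\eta>0$. For large $n$, with probability at least $1-\exp(-cd)$, for all $i\ne k$ and $\theta\in\Theta$,*

$$\Big|\frac1d\sum_jA_{ij}f(\theta,C_j)-\int W(C_i,y)f(\theta,y)d\pi(y)\Big|\le\eta,\qquad\sum_jA_{ij}A_{kj}\le\eta d.$$

*In particular, the event $\mathcal D=\{cd\le D_i\le Kd\text{ for all }i\}$ holds w.h.p.*

(c) *Let $f_{ij},g_{ij}$ be bounded functions of $(C_i,C_j,T_j,\Omega_{ij})$, either fixed or converging uniformly. Given $(C,T,\Omega)$, the vector $N[f]$ is centered, its covariance has norm at most $Kd$, and its entries have fourth moments at most $Kd^2$. Hence $\sum_{i\in\mathcal B}N_i[f]^2=o_P(nd)$ for any random set $\mathcal B$ of $o_P(n)$ nodes. Moreover,*

$$\frac{N[f]^\top N[g]}{nd}-\mathbb E[W(C_1,C_2)f_{12}g_{12}]\to0\quad\text{in probability}.$$

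(d) *For either exposure, $V=\mu+N[z]/d+o_P(\sqrt{n/d})$, where $z_{ij}=z(C_i,T_j)$.*

*Proof.* (a) Theorem 5.2 of [LR15] applies to an adjacency matrix with independent edges of probability at most $d'/n$, where $d'\ge\log n$. It states that the matrix is within $K\sqrt{d'}$ of its mean in operator norm, with probability at least $1-1/n$. Apply it given $C$. The diagonal of $P$ contributes $O(\rho)$.

(b) Given $C_i$, the first sum has independent bounded terms of variance $O(\rho)$. Given $C_i,C_k$, the second is binomial with mean $O(\rho d)$. Apply Bernstein's inequality and a union bound over the nodes and a finite net of $\Theta$. Uniform continuity and the case $f=1$ extend the bound to all $\theta$.

(c) Conditionally, the $N_{ij}$ with $i<j$ are independent and centered, with second and fourth moments $O(\rho)$. This gives the fourth moments, and Cauchy–Schwarz gives the claim about $\mathcal B$. The covariance has diagonal entries $O(d)$ and other entries $O(\rho)$.

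The conditional mean of $N[f]^\top N[g]/(nd)$ is $n^{-2}\sum_{i\ne j}W(C_i,C_j)(1-P_{ij})f_{ij}g_{ij}$, to which the law of large numbers applies. Rows $i$ and $k$ become conditionally independent after deleting their one shared, bounded entry. Distinct summands $N_i[f]N_i[g]/d$ therefore have conditional covariance $O(d^{-1/2})$, and Chebyshev's inequality applies.

(d) For the count, $V=PT/d+NT/d$, and $(PT)_i/d-\mu(C_i)$ has $L^4$ norm $O(n^{-1/2})$. The error is thus $O_P(1)=o_P(\sqrt{n/d})$. The same expansion holds for $D_i/d$, with $T$ replaced by ones. For the average, expand the ratio on $\mathcal D$. By (c), the quadratic remainder has norm $O_P(\sqrt n/d)$. □

Dropping a term that does not depend on $x$, we have

$$L_i(x)=\sum_{j\ne i}\big[A_{ij}h_n(x,C_j)+\log(1-\rho W(x,C_j))\big],\qquad S_i:=\nabla L_i(C_i)=N_i[\nabla_1h_n].$$

**Lemma 7** (Oracle positions). *W.h.p., for all $i$ and all $x\in\mathcal C$,*

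$$L_i(\tilde C_i)-L_i(x)\ge cd|x-\tilde C_i|^2,\qquad|\tilde C_i-C_i|\le K|S_i|/d.\tag{A.2}$$

*Also, $\max_i|\tilde C_i-C_i|=o_P(1)$, $\|\tilde C-C\|^2\le Kn/d$ w.h.p., and*

$$\tilde C-C=\big(I(C_i)^{-1}S_i/d\big)_i+o_P(\sqrt{n/d}).$$

*Proof.* By Lemma 6(b) and the uniform law of large numbers, $\max_i\|L_i/d-\Gamma_i\|_{C^2}=o_P(1)$, where

$$\Gamma_i(x)=\int[W(C_i,y)h(x,y)-W(x,y)]\,d\pi(y).$$

On compact subsets of $(0,\infty)$ we have $u\log(u/v)-u+v\ge c(u-v)^2$. So (A2) gives $\Gamma_i(C_i)-\Gamma_i(x)\ge c|x-C_i|^2$. Further, $\nabla\Gamma_i(C_i)=0$ and $-\nabla^2\Gamma_i(C_i)=I(C_i)\succeq c\,\mathrm{Id}$.

Consequently, w.h.p., each $L_i$ is $cd$-strongly concave on the intersection of $\mathcal C$ with a ball of fixed radius about $C_i$. Outside that ball it is at most $L_i(C_i)-cd$. This proves (A.2). The next two claims follow from $\max_i|S_i|/d=o_P(1)$ and Lemma 6(c).

When $\tilde C_i$ is interior, expanding $\nabla L_i(\tilde C_i)=0$ gives $\tilde C_i-C_i=(I(C_i)^{-1}+o_P(1))S_i/d$, uniformly in $i$. The other nodes have $C_i$ within $o_P(1)$ of the boundary. There are $o_P(n)$ of them, so Lemma 6(c) makes them negligible. □

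Given $G$, the traits have a smooth density $\mathsf p$ on $\mathcal C^n$. Writing $\pi$ also for the density of the traits,

$$\log\mathsf p=\text{const}+\sum_i\log\pi(C_i)+\sum_{i<j}\big[A_{ij}h_n(C_i,C_j)+\log(1-P_{ij})\big].\tag{A.3}$$

Let $\partial_i$ be the gradient in $C_i$, and $\partial$ the full gradient. Then $\partial_i\log\mathsf p=S_i+\nabla\log\pi(C_i)$. On $\mathcal D$, the Hessian of $\log\mathsf p$ has absolute row sums at most $Kd$, everywhere on $\mathcal C^n$.

**Lemma 8** (Integration by parts). *Let $F_i(G,C)\in\mathbb R^r$ be smooth in $C$ and vanish when $C_i$ is near the boundary of $\mathcal C$. Put $\operatorname{Div}F=\sum_i(F_i\cdot\partial_i\log\mathsf p+\partial_i\cdot F_i)$. On $\mathcal D$, for smooth $g$,*

$$\mathbb E[g\operatorname{Div}F\mid G]=-\mathbb E[F\cdot\partial g\mid G],\qquad\mathbb E[(\operatorname{Div}F)^2\mid G]\le\mathbb E\big[Kd\|F\|^2+\|\partial F\|_{\rm F}^2\mid G\big].$$

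*Proof.* The first identity is integration by parts, with no boundary terms. Apply it with $g=\operatorname{Div}F$. For a scalar coordinate $a$, we have $\partial_a\operatorname{Div}F=\operatorname{Div}(\partial_aF)+F\cdot\partial\partial_a\log\mathsf p$. A second integration by parts gives

$$\mathbb E[(\operatorname{Div}F)^2\mid G]=\mathbb E\big[\operatorname{tr}((\partial F)^2)-F^\top(\partial^2\log\mathsf p)F\mid G\big],$$

which implies the bound. □

**Lemma 9** (From kernels to confounding pairs). *For each smooth kernel $f$ there is $\kappa>0$ with the following property. For any sequence of matrices $\Xi$ and events $\mathcal E$ determined by $(G,C)$, some fixed confounding pair satisfies*

$$\limsup_n\mathbb P\Big(\mathcal E,\ |b^\top\Xi e|\ge\kappa\Big|\sum_{i,j}\Xi_{ij}f(C_i,C_j)\Big|\Big)\ge\frac1{144}\limsup_n\mathbb P(\mathcal E).$$

*Proof.* Take independent random signs $\varsigma_a$, and use (A.1) to define

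$$b=\sum_a\varsigma_a\sqrt{\theta_a}\,u_a,\qquad e=\tfrac12+2\kappa\sum_a\varsigma_a\sqrt{\theta_a}\,v_a.$$

These functions are smooth, and $e\in[1/4,3/4]$ if $\kappa$ is small. Given $(G,C)$, the variable $X=b^\top\Xi e$ is a polynomial of degree two in the signs, with mean $2\kappa\sum\Xi_{ij}f(C_i,C_j)$.

Bonami's lemma [ODo14, Ch. 9] gives $\mathbb EX^4\le81(\mathbb EX^2)^2$ for such polynomials. By the Paley–Zygmund inequality, $|X|\ge|\mathbb EX|/2$ with probability at least $(3/4)^2/81=1/144$. The law of $(G,C)$ does not depend on $(b,e)$. Fubini's theorem and the reverse Fatou lemma therefore give the stated bound on average over the signs, and hence for one choice of them. □

# B Proof of Theorem 1

Here $M$ denotes the Laplacian of $w$, so that $u^\top Mv=\frac12\sum_{i,k}w_{ik}(u_i-u_k)(v_i-v_k)$. Write $\|u\|_M^2=\frac12\sum_{i,k}w_{ik}|u_i-u_k|^2$. Then $\|Mu\|^2\le2\|u\|_M^2\le4\|u\|^2$. Applying a Lipschitz function $f$ entrywise gives $\|f(u)\|_M\le\mathrm{Lip}(f)\|u\|_M$. Set

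$$R=\tfrac dn\|C\|_M^2,\qquad Q=\tfrac dn\|V\|_M^2,$$

and note that $\Delta=\frac dn\|\tilde C\|_M^2$. By Lemma 7, $1+R$ and $1+\Delta$ are within constant factors of each other w.h.p. For a kernel $f$, define

$$B(f)=\frac1n\sum_{i,j}(MA)_{ij}f(C_i,C_j),\qquad\tilde B(f)=\frac1n\sum_{i,j}(MA)_{ij}f(\tilde C_i,C_j).$$

**Step 1: the estimation error.** For any $t\in\mathbb R^n$, the entry $(Pt)_i$ is a function of $C_i$ with Lipschitz constant $K\rho\sqrt n\|t\|$. Together with Lemma 6(a), this shows that w.h.p.

$$\|At\|_M\le K\sqrt{d(1+R)}\,\|t\|\quad\text{for all }t.\tag{B.1}$$

In particular, $Q\le K(1+R)$ with $K$ independent of the pair. For a lower bound, Lemma 6(b) gives w.h.p.

$$\mathbb E\big[\|AT\|_M^2\mid G,C\big]\ge c\sum_{i,k}w_{ik}\sum_j(A_{ij}-A_{kj})^2\ge cnd.$$

A convex $L$-Lipschitz function of independent $[0,1]$-valued variables has variance at most $L^2$ [BLM13, Thm. 3.17]. So on $\mathcal D$, the conditional variance of $\|AT\|_M$ is at most $Kd^2=o(nd)$. Hence $Q\ge c$ w.h.p.

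Now $\hat\beta_w-\beta=V^\top M(b+\varepsilon)/\|V\|_M^2$. The contribution of $\varepsilon$ has conditional variance at most $2\sigma_\varepsilon^2d/(nQ)$. Also, $\frac dnV^\top Mb=B(b\otimes e)+\xi^\top AMb/n$, and (B.1) gives $\|AMb\|\le K\sqrt n(1+R)$. Therefore

$$\hat\beta_w-\beta=\frac{B(b\otimes e)+O_P((1+R)/\sqrt n)}{Q}+O_P(\sqrt{d/n}).\tag{B.2}$$

Using the upper bound on $Q$, we obtain

$$|\hat\beta_w-\beta|\ge c\,\frac{|B(b\otimes e)|}{1+R}-O_P(\sqrt{d/n}).\tag{B.3}$$

**Step 2: replacing the traits by oracle positions.** We claim that every smooth kernel satisfies

$$\tilde B(f)-B(f)=o_P(\sqrt{1+R}).\tag{B.4}$$

Let $f=u\otimes v$ with $|v|\le1$, and put $g=MAv$. The difference is $n^{-1}\sum_ig_i(u(\tilde C_i)-u(C_i))$, and $\|g\|\le K\sqrt{nd(1+R)}$ by (B.1). By Lemma 7, w.h.p. the difference is at most $K\,\mathrm{Lip}(u)\sqrt{1+R}$ in absolute value, simultaneously for all such $u,v$. By (A.1), it is thus enough to treat one product.

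Lemma 7 lets us replace $u(\tilde C_i)-u(C_i)$ by $\nabla u(C_i)^\top I(C_i)^{-1}S_i/d$. Multiply this by $\chi(C_i)$, where $0\le\chi\le1$ is smooth and supported in the interior of $\mathcal C$. By Lemma 6(c), this changes the difference by at most $(K\|1-\chi\|_{L^2(\pi)}+o_P(1))\sqrt{1+R}$. The first term can be made arbitrarily small. It remains to bound

$$\frac1{nd}\sum_iF_i\cdot S_i,\qquad F_i=g_i\,a(C_i),\qquad a=\chi I^{-1}\nabla u.$$

The matrix $MA$ is fixed given $G$, so $\partial_jg_i=(MA)_{ij}\nabla v(C_j)$. On $\mathcal D$ we have $|g_i|\le Kd$ and $\|MA\|_{\rm F}^2\le Knd$. Thus $\|F\|^2+\|\partial F\|_{\rm F}^2\le Knd^2$, and Lemma 8 gives $\operatorname{Div}F=O_P(\sqrt{nd^3})=o_P(nd)$. Since $|(MA)_{ii}|\le1$,

$$\Big|\operatorname{Div}F-\sum_iF_i\cdot S_i\Big|\le K\sum_i(|g_i|+1)\le Kn\sqrt{d(1+R)}.$$

Dividing by $nd$ proves (B.4).

**Step 3: sufficiency.** By Cauchy–Schwarz and (B.1), for $|v|\le1$,

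$$|\tilde B(u\otimes v)|\le n^{-1}\|u(\tilde C)\|_M\|Av\|_M\le K\,\mathrm{Lip}(u)\sqrt{\Delta(1+R)}.\tag{B.5}$$

On $\{\Delta\le1\}$, combining (B.2), (B.4) and (B.5) gives $|\hat\beta_w-\beta|\le K\sqrt\Delta+o_P(1)$. On $\{\Delta>1\}$, the same bound follows from $|V^\top Mb|/\|V\|_M^2\le\|b\|_M/\|V\|_M\le K\sqrt R$.

**Step 4: necessity.** Inequality (B.5) also holds for $B$, with $R$ in place of $\Delta$. By (A.1), it follows that w.h.p.

$$|B(h_n-h)|+|\tilde B(h_n-h)|\le K\rho(1+R).\tag{B.6}$$

Up to an error $O(\rho)$, the function $L_i(x)-\sum_jA_{ij}h_n(x,C_j)$ is the same for all $i$. Hence

$$\tilde B(h_n)=\frac1{2n}\sum_{i,k}w_{ik}\big[L_i(\tilde C_i)-L_i(\tilde C_k)+L_k(\tilde C_k)-L_k(\tilde C_i)\big]+O(\rho).$$

By (A.2), this is at least $c\Delta-O(\rho)$ w.h.p. With (B.4) and (B.6), we conclude that

$$B(h)\ge c\Delta-o_P(1+\Delta).\tag{B.7}$$

If $w$ is not efficient, there is therefore an $\eta>0$ such that $\mathcal E=\{B(h)\ge\eta(1+R)\}$ has $\limsup_n\mathbb P(\mathcal E)>0$. Apply Lemma 9 with $f=h$ and $\Xi=MA/n$. By (B.3), $\hat\beta_w$ is inconsistent for the resulting pair. □

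# C Proof of Theorem 2

Let $H$ and $H_0$ project onto the polynomials of degree at most $m$ evaluated at $\hat\lambda$ and at $C$, respectively. Let $M=\mathrm{Id}-H$.

The vector of normalized tensor Legendre polynomials has dimension $O(m^r)$, norm $O(m^r)$ and Lipschitz constant $O(m^{r+2})$. Its empirical Gram matrix at $C$ has mean squared Frobenius error $O(m^{3r}/n)=o(1)$. So w.h.p. the design matrix at $C$ has least singular value at least $c\sqrt n$. The two design matrices differ by $O_P(m^{r+2}\sqrt{n/d})=o_P(\sqrt n)$. Hence $\|H-H_0\|=o_P(1)$.

By Lemma 6(c), $\mathbb E\|H_0N[f]\|^2\le Kdm^r$. It follows that

$$MN[f]=N[f]+o_P(\sqrt{nd}).\tag{C.1}$$

Let $f$ be smooth on $\mathcal C$. By Jackson's theorem, a $C^s$ function on a cube is within $K\|f\|_{C^s}m^{-s}$ of a polynomial of degree $m$. Taking $s$ large gives $\|Mf(\hat\lambda)\|=o(\sqrt{n/d})$.

Since $\hat\lambda_i-C_i$ is bounded, (4.1) gives

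$$|\hat\lambda_i-C_i|^2\le K\big(|\omega_n(C_i)|^2+|N_i[\phi]/d|^2+|\mathrm{rem}_i|\big).$$

The vector on the right has norm $o_P(\sqrt{n/d})$, by the fourth moments in Lemma 6(c). Taylor's theorem then gives

$$f(\hat\lambda)-f(C)=\nabla f\cdot\omega_n+N[\nabla f\cdot\phi]/d+o_P(\sqrt{n/d}),$$

where $\nabla f$ is evaluated at $C_i$. Jackson's theorem with $s=1$, and $\|H-H_0\|=o_P(1)$, show that $M(\nabla f\cdot\omega_n)=o_P(\sqrt{n/d})$. Taking $f=b$ and $f=\mu$, and using (C.1) and Lemma 6(d), we get

$$Mb=-N[\nabla b\cdot\phi]/d+o_P(\sqrt{n/d}),\qquad MV=N[z-\nabla\mu\cdot\phi]/d+o_P(\sqrt{n/d}).$$

These expansions also hold in the affine case, where $Mf(\hat\lambda)=0$ and Taylor's formula is exact.

Now apply Lemma 6(c) to $\hat\beta-\beta=(MV)^\top(Mb+\varepsilon)/\|MV\|^2$. The quantity $\frac dn\|MV\|^2$ converges to the denominator of (4.2), which is positive because $T_2$ is nondegenerate given $C_1,C_2$. The contribution of $\varepsilon$ is therefore $O_P(\sqrt{d/n})$. Further,

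$$\tfrac dn(MV)^\top Mb\to\mathbb E[\nabla b^\top\Sigma\nabla\mu]-\mathbb E[W\,\nabla b^\top\phi\,z].$$

For both exposures, $\nabla\mu(x)=\mathbb E[Wz\,\nabla_1h\mid C_1=x]$. Substituting this proves (4.2).

If $\phi=\phi^*$, then $\Sigma=I^{-1}$ and the numerator vanishes. Conversely, consider the count. The numerator is bilinear in $(b,e)$, so if it vanishes for all confounding pairs, it vanishes for all pairs of smooth functions. Summing over the expansion (A.1) of $h$ gives

$$0=\mathbb E\big[W\,\nabla_1h^\top(\Sigma\nabla_1h-\phi)\big]=\int\operatorname{tr}\big((\Sigma-I^{-1})I\big)\,d\pi.$$

The normalization of $\phi$ implies $\Sigma-I^{-1}=\int(\phi-\phi^*)(\phi-\phi^*)^\top W\,d\pi(y)$. Hence $\phi=\phi^*$. □

# D Proof of Corollary 3

**Part (i).** Tang and Priebe [TP18] show that, for $d\gg\log^4n$, the spectral embedding $\hat X$ satisfies

$$\hat XO-\sqrt\rho\,C=\rho^{-1/2}NC(C^\top C)^{-1}+O_P(d^{-1/2})$$

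in norm, for an orthogonal matrix $O$. Rotating and rescaling the embedding does not change the regression. So (4.1) holds with $\omega_n=0$ and $\phi(x,y)=\Lambda^{-1}y$, where $\Lambda=\mathbb E[C_1C_1^\top]$. Both $b$ and $\mu$ are linear. The numerator of (4.2) is

$$\int\Big[\gamma^\top\mathbb E[\Sigma(C_1)]\,y-(\gamma^\top\Lambda^{-1}y)(\mathbb E[C_1]^\top y)\Big]e(y)\,d\pi(y).$$

The polynomial in brackets has a nonzero quadratic part, so the integral is nonzero for some $e$.

**Part (ii).** Write (4.3) as $\sum_{i\ne j}l_{ij}(\lambda_i\lambda_j)$. On the relevant bounded interval, $l_{ij}''\ge c\rho$. Since $\exp(t)\sigma(-t)=\sigma(t)$,

$$l_{ij}'(C_iC_j)=-N_{ij}\sigma(-C_iC_j)-\rho A_{ij}\sigma(C_iC_j).$$

With zero diagonal, this matrix has norm at most $K(\sqrt d+\rho d)\le K\sqrt d$ w.h.p., by (A.1) and Lemma 6.

Put $q=\hat\lambda-C$ and $X=\hat\lambda\hat\lambda^\top-CC^\top$. Then $X$ is the symmetric part of $q(\hat\lambda+C)^\top$. It has rank at most two, $\|X\|_{\rm F}^2$ is of order $n\|q\|^2$, and its diagonal contributes only $O(\|q\|^2)$. Comparing the loss at $\hat\lambda$ and at $C$ gives $c\rho n\|q\|^2\le K\sqrt{nd}\,\|q\|$. Thus $\|q\|\le K\sqrt{n/d}$ w.h.p.

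We next verify (4.1). The coordinate $\hat\lambda_i$ minimizes $d^{-1}\sum_{j\ne i}l_{ij}(x\hat\lambda_j)$ over $x\in\mathcal C$. Call the derivative of this function $U_i(x)$. On $\mathcal D$ we have $U_i'\ge c$ and $|U_i''|\le K$, so $|q_i|\le K|U_i(C_i)|$. With $\psi(x,y)=y\sigma(-xy)$,

$$-U_i(C_i)=\frac1d\sum_jN_{ij}\psi(C_i,\hat\lambda_j)+\omega_n^0(C_i)+O(\rho),$$

$$\omega_n^0(x)=\frac1n\sum_j\big(\exp(xC_j)-\exp(x\hat\lambda_j)\big)\psi(x,\hat\lambda_j).$$

Here $\|\omega^0_n\|_{C^1}\le K\|q\|/\sqrt n=O_P(d^{-1/2})$. By (A.1), replacing $\hat\lambda_j$ by $C_j$ in the first sum changes that vector by at most $K\|N\|\|q\|/d=O_P(\sqrt n/d)$. Since $\rho\sqrt d\to0$,

$$-(U_i(C_i))_i=N[\psi]/d+\omega_n^0+o_P(\sqrt{n/d}).\tag{D.1}$$

Replacing $\hat\lambda_j$ by $C_j$ changes $U_i'(C_i)$ by at most $Kd^{-1}\sum_j(A_{ij}+\rho)|q_j|$, whose average over $i$ is $o_P(1)$. Lemma 6(b) therefore gives

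$$\frac1n\sum_i|U_i'(C_i)-J(C_i)|=o_P(1),\qquad J(x)=\int y^2\sigma(xy)\,d\pi(y).$$

Outside a set of $o_P(n)$ nodes, $\hat\lambda_i$ is thus interior and $q_i=-(1+o_P(1))U_i(C_i)/J(C_i)$, uniformly. The exceptional nodes are negligible by $|q_i|\le K|U_i(C_i)|$, (D.1) and Lemma 6(c). This proves (4.1) with $\phi=\psi/J$ and $\omega_n=\omega_n^0/J$. The normalization holds because $\int\psi\,\nabla_1W\,d\pi=J$.

Since $r=1$, the derivative $b'$ is an arbitrary smooth function. If the bilinear numerator of (4.2) vanished identically, then for each $x$ the function $y\mapsto\Sigma(x)y-\phi(x,y)$ would be zero for the count, or constant for the average. Both are impossible, because $y\sigma(-xy)$ is not affine on any interval.

**Part (iii).** Let $\lambda^*=A\hat\lambda/d$ and $g_n(x)=n^{-1}\sum_j\exp(xC_j)\hat\lambda_j$. Then $g_n'\to I$ uniformly in probability. By Lemmas 6 and 7,

$$\lambda^*=g_n(C)+NC/d+Nq/d=g_n(C)+S/d+o_P(\sqrt{n/d})=g_n(\tilde C)+o_P(\sqrt{n/d}).$$

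Give consecutive nodes weight $1/2$. In the notation of Appendix B, $\|\lambda^*\|_M$ is at most the range of $\lambda^*$, which is $O_P(1)$. Since $g_n'\ge c$, we obtain $\|\tilde C\|_M=o_P(\sqrt{n/d})$. □

# E Proof of Theorem 4

We use the notation of Appendix B. Define

$$\ell_{ik}=\sum_{j\ne i,k}(A_{ij}-A_{kj})\big(h_n(C_i,C_j)-h_n(C_k,C_j)\big),\qquad\mathcal L=\frac1{2n}\sum_{i,k}w_{ik}\ell_{ik}.$$

Choose $K_0$ so that, w.h.p., $\Delta\le1$ implies $R\le K_0$. Steps 1–3 show that for some $c_1>0$,

$$\limsup_n\mathbb P(R\le K_0,\ d|\mathcal L|\le c_1)\le1/2.\tag{E.1}$$

Let $0\le\varphi\le1$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put

$$\Phi=1_{\mathcal D}\,\varphi(d\mathcal L/c_1)\,\varphi(R/K_0),\qquad\langle X\rangle=\mathbb E\Big[\frac1{2n}\sum_{i,k}w_{ik}X_{ik}\Big].$$

It suffices to bound $\mathbb E\Phi$. On $\mathcal D$, we have $|\partial_j\mathcal L|+|\partial_jR|\le Kd/n$ everywhere. So for fixed $c_1$, $|\partial_j\Phi|=O(d^2/n)=o(1/d)$. Below, the constants $K$ do not depend on $c_1$ or $\eta$.

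**Step 1: swapping matched nodes.** Fix $G$, and let $\tau$ exchange $C_i$ and $C_k$. By (A.3), $\mathsf p\circ\tau=\exp(-\ell_{ik})\mathsf p$, and clearly $\ell_{ik}\circ\tau=-\ell_{ik}$. Put $t_{ik}=\tanh(\ell_{ik}/2)$ and $\bar\Phi=(\Phi+\Phi\circ\tau)/2$. Averaging over the two configurations $C$ and $\tau C$ gives

$$\mathbb E[\bar\Phi\ell_{ik}\mid G]=\mathbb E[\bar\Phi\ell_{ik}t_{ik}\mid G].$$

On $\mathcal D$, $|\Phi-\bar\Phi|\le o(1/d)|C_i-C_k|$ and $|\ell_{ik}|\le Kd|C_i-C_k|$. For large $n$, both $\Phi$ and $\bar\Phi$ vanish unless $R\le2K_0+1$. Hence $\langle|\Phi-\bar\Phi||\ell|\rangle=o(1/d)$, and

$$\mathbb E[\Phi\mathcal L]=\langle\Phi\ell t\rangle+o(1/d).$$

Since $\ell t\ge2t^2$ and $\Phi\mathcal L\le2c_1/d$,

$$\langle\Phi t^2\rangle\le(c_1+o(1))/d.\tag{E.2}$$

**Step 2: perturbing their neighbors.** Let $\zeta$ be a smooth vector field supported in the interior of $\mathcal C$, and put $g(x)=\int\zeta(y)\cdot\nabla_2h(x,y)\,d\pi(y)$. For a pair $i,k$, let $F_i=F_k=0$ and

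$$F_j=\frac{(A_{ij}-A_{kj})\,\zeta(C_j)}{W(C_i,C_j)+W(C_k,C_j)},\qquad j\ne i,k.$$

On $\mathcal D$, only $O(d)$ of these are nonzero. Thus $\mathbb E[(\operatorname{Div}F)^2\mid G]\le Kd^2$ by Lemma 8, and $F\cdot\partial\Phi=o(1)$.

Fix $\eta>0$. In $F\cdot\partial\ell_{ik}$, write $(A_{ij}-A_{kj})^2=A_{ij}+A_{kj}-2A_{ij}A_{kj}$. Also write $\nabla_2h_n(x,y)-\nabla_2h_n(x',y)$ as the integral of the mixed derivative along the segment from $x'$ to $x$. Apply Lemma 6(b) with $\theta=(x,x')$, and use $h_n\to h$ in $C^2$. Outside an event of probability $\exp(-cd)$, for all pairs,

$$\big|F\cdot\partial\ell_{ik}-d\,(g(C_i)-g(C_k))\big|\le\tfrac12\eta^2d\,|C_i-C_k|.$$

Let $\iota_{ik}$ be the sign of $g(C_i)-g(C_k)$ when

$$\sqrt d\,|g(C_i)-g(C_k)|\ge\eta\quad\text{and}\quad\sqrt d\,|C_i-C_k|\le1/\eta,$$

and zero otherwise. Outside the exceptional event, $\iota\,F\cdot\partial\ell\ge\frac12\eta\sqrt d\,|\iota|$. That event is negligible below, since $|F\cdot\partial\ell|\le Kd$ on $\mathcal D$.

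The factor $\iota_{ik}$ depends only on $C_i,C_k$, so we may integrate by parts in the other traits:

$$-\langle\iota\Phi t\operatorname{Div}F\rangle=\tfrac12\langle\iota\Phi(1-t^2)F\cdot\partial\ell\rangle+o(1)\ge\tfrac14\eta\sqrt d\,\big(\langle|\iota|\Phi\rangle-\langle\Phi t^2\rangle\big)-o(1).$$

By Cauchy–Schwarz, the left side is at most $Kd\langle\Phi t^2\rangle^{1/2}$. With (E.2), this gives

$$\langle|\iota|\Phi\rangle\le K\sqrt{c_1}/\eta+o(1).\tag{E.3}$$

**Step 3: most matched pairs are covered by (E.3).** By condition (i) and compactness, finitely many boxes cover $\mathcal C$, each with its own field $\zeta$ and coordinate $l$ such that $|\partial g/\partial x_l|\ge c$ on the box.

Condition on $G\in\mathcal D$ and on all trait coordinates except the $l$th coordinate of $C_i$. The remaining log density has second derivative bounded by $Kd$. Start from any point at distance at least $d^{-1/2}$ from the endpoints. In the uphill direction, the density stays above a constant multiple of its starting value over a length $d^{-1/2}$. Its starting value is therefore at most $K\sqrt d$.

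Within the box, the condition $\sqrt d\,|g(C_i)-g(C_k)|<\eta$ confines this coordinate to an interval of length $K\eta/\sqrt d$. Such pairs thus have total $\langle\cdot\rangle$-mass at most $K\eta+o(1)$, where the $o(1)$ accounts for nodes near the boundary. By Markov's inequality, pairs with $\sqrt d\,|C_i-C_k|>1/\eta$ contribute at most $2K_0\eta^2$ to $\langle\Phi\rangle$. All other pairs are covered by (E.3) for one of the boxes. Hence

$$\tfrac12c_w\mathbb E\Phi\le\langle\Phi\rangle\le K\big(\eta+\eta^2+\sqrt{c_1}/\eta\big)+o(1).$$

Choosing first $\eta$ and then $c_1$ small proves (E.1).

**Step 4: conclusion.** The quantities $B(h_n)$ and $\mathcal L$ differ only in the terms $j\in\{i,k\}$. For each pair, these sum to

$$A_{ik}\big(2h_n(C_i,C_k)-h_n(C_i,C_i)-h_n(C_k,C_k)\big)=O\big(A_{ik}|C_i-C_k|^2\big).$$

With $\alpha_i=\sum_kw_{ik}A_{ik}\le1$, it follows that

$$d\,|B(h_n)-\mathcal L|\le K\Delta+\frac{Kd}{n}\sum_i\alpha_i|\tilde C_i-C_i|^2=K\Delta+o_P(1).$$

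The last step uses (A.2), Cauchy–Schwarz, the fourth moments of $S_i$, and condition (ii).

Take $\eta'\in(0,1)$ small. On $\{\Delta<\eta'\}$, w.h.p. $R\le K_0$ and $d|B(h)-\mathcal L|\le c_1/2$, by (B.6) and $d\rho\to0$. On $\{\Delta\ge\eta'\}$, (B.7) gives $B(h)\ge c\eta'(1+R)$ w.h.p. Together with (E.1), this shows that $|B(h)|\ge c(1+R)/d$ with probability at least $1/2-o(1)$. Lemma 9 and (B.3) finish the proof, since $\sqrt{d/n}=o(1/d)$. □

# F Proof of Theorem 5

Here $M=\mathrm{Id}-H$, as in Section 5. With $\circ$ the entrywise product, write

$$A'=\tfrac12P+N'+N'',\qquad N'=\Omega\circ N,\qquad N''=(\Omega-\tfrac12)\circ P.$$

The theorem of [LR15] quoted in Lemma 6, applied to $A'$ given $(C,\Omega)$, gives $\|N'\|=O_P(\sqrt d)$. Applied to $\Omega$ and combined with (A.1), it gives $\|N''\|=O_P(\rho\sqrt n)=o_P(\sqrt d)$. Expanding $W$ by (A.1) gives

$$\|MPM\|\le Kd\delta^2=o_P(\sqrt d).$$

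**The confounding term.** For smooth $f$,

$$Z^\top f=\tfrac12e^\top MPMf+e^\top MN'Mf+e^\top MN''Mf+\xi^\top MA'Mf.$$

Given $C$, $\Omega$, the training network and the seed, $M$ is fixed and the entries of $N'$ above the diagonal are independent and centered. So the second term has conditional variance at most $K\rho\|Me\|^2\|Mf\|^2\le Knd\delta^4$. The third term is $O_P(\rho\sqrt n\,n\delta^2)=o_P(\sqrt{nd})$. Given $(G,C)$, the fourth is centered, with standard deviation at most $\|MA'M\|\|Mf\|=O_P(\sqrt{nd}\,\delta)$. Hence

$$Z^\top f=\tfrac12e^\top MPMf+o_P(\sqrt{nd}),\qquad|e^\top MPMf|\le Knd\delta^4=o_P(n).\tag{F.1}$$

**The denominator.** Since $\mathbb E\|H\xi\|^2\le k_n$, we have $MT-\xi=Me-H\xi=o_P(\sqrt n)$. Likewise $\|HN'\xi\|^2=O_P(k_nd)$. It follows that

$$Z=N'\xi+o_P(\sqrt{nd}).\tag{F.2}$$

By Lemma 6(c) and (d), and (F.1) with $f=\mu$,

$$\frac{\|Z\|^2}{nd}\to\tfrac12\mathbb E[W(C_1,C_2)\xi_2^2]>0,\qquad\frac{Z^\top V}{n}\to\nu:=\tfrac12\mathbb E[W(C_1,C_2)\xi_2z(C_1,T_2)].$$

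The constant $\nu$ is positive because $z$ is strictly increasing in its second argument. Therefore

$$\hat\beta_{\rm edge}-\beta=\frac{\frac12e^\top MPMb+Z^\top\varepsilon+o_P(\sqrt{nd})}{n(\nu+o_P(1))}.\tag{F.3}$$

**Parts (i) and (ii).** Since $Z^\top\varepsilon=O_P(\sqrt{nd})$, (F.1) and (F.3) prove (i). Under the condition of (ii), $nd\delta^4=o_P(\sqrt{nd})$, so only $Z^\top\varepsilon$ remains in the numerator.

On $\mathcal D$, the entries of $N'\xi$ are $O(d)=o(\sqrt{nd})$. By (F.2), $\max_i|Z_i|/\|Z\|=o_P(1)$. The errors are i.i.d. and independent of $Z$, so Lindeberg's theorem gives $Z^\top\varepsilon/(\sigma_\varepsilon\|Z\|)\to\mathcal N(0,1)$. Finally, $M(Y-\hat\beta_{\rm edge}V)=\varepsilon+o_P(\sqrt n)$, so its squared norm divided by $n$ converges to $\sigma_\varepsilon^2$. This proves (ii).

**Part (iii).** Choose smooth vector fields $\zeta,\zeta'$, supported in the interior of $\mathcal C$, such that

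$$\vartheta:=\iint\zeta(x)^\top\nabla_1\nabla_2W(x,y)\,\zeta'(y)\,d\pi(x)d\pi(y)\ne0.$$

Put $X_i=\zeta(C_i)\cdot S_i$ and $X_i'=\zeta'(C_i)\cdot S_i$. For smooth $u$, let $F_i=(Mu)_i\,\zeta(C_i)$. Then

$$\operatorname{Div}F=X^\top Mu+\sum_iM_{ii}\,\zeta(C_i)\cdot\nabla u(C_i)+O(\sqrt n\,\|Mu\|).$$

Since $\|M\|_{\rm F}^2\le n$, Lemma 8 gives $\mathbb E[1_{\mathcal D}(\operatorname{Div}F)^2]\le Knd\|u\|_{C^1}^2$. Also, $\sum_i|1-M_{ii}|\le k_n$. Consequently

$$X^\top Mu/n\to-\int\zeta\cdot\nabla u\,d\pi\quad\text{in probability},$$

and on $\mathcal D$ the left side has $L^2$ norm at most $K\|u\|_{C^1}$. The same holds for $X'$. These bounds let us sum over the expansion (A.1) of $W$, which gives

$$\frac{X^\top MPMX'}{nd}=\sum_a\theta_a\,\frac{X^\top Mu_a}{n}\,\frac{X'^\top Mv_a}{n}\to\vartheta.$$

By Lemma 6(c), $\|X\|\|X'\|\le Knd$ w.h.p. Hence $\|MPM\|\ge c$ w.h.p., and

$$\sum_{i,j}(MPM)_{ij}W(C_i,C_j)=\|MPM\|_{\rm F}^2/\rho\ge cn/d.$$

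Lemma 9, with $f=W$ and $\Xi=MPM$, gives a pair for which $\limsup_n\mathbb P(|b^\top MPMe|\ge cn/d)\ge1/144$. Since $d=o(n^{1/3})$ implies $\sqrt{nd}=o(n/d)$, the claim follows from (F.3). □
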